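# Minimax exponents for volatility model checks under microstructure noise and bounded drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study volatility model checks based on $n$ observations of a continuous Itô semimartingale with i.i.d. noise of bounded variance. Accuracy is measured uniformly over models in which the drift is bounded and the volatility $\sigma$ is a bounded, nonnegative, continuous Itô semimartingale with bounded coefficients. No positive lower bound on $\sigma$ is imposed. For $0<p\le2$, the minimax rate for estimating $\int\sigma_s^p\,ds$ is $n^{-\min(2p/11,\,1/4)}$ up to logarithmic factors. For testing constant volatility in the Kolmogorov distance of $\int_0^t\sigma_s\,ds$, the minimax separation rate is exactly $n^{-4/21}$. Without a drift, $n^{-1/4}\log n$ is attainable both for this test and for $p=1$. The lower bounds hold for Gaussian noise. The one for $p=1$ persists, up to logarithms, in one fixed model whose volatility vanishes at a single time.

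*Keywords:* drift; goodness-of-fit test; microstructure noise; minimax rate; preaveraging

## 1. Introduction

Pricing and hedging rely on parametric models for the volatility, and several procedures check such models against high frequency data (see, e.g., Dette and Podolskij [7] or Bull [4]). Vetter and Dette [17] constructed checks that allow for microstructure noise, and they obtained two different rates. A hypothesis linear in $\sigma^2$ is assessed through $\int\sigma_s^2\,ds$ at the rate $n^{-1/4}$, which is optimal by Gloter and Jacod [8]. A hypothesis linear in $\sigma$ is assessed through $\int\sigma_s\,ds$ at the rate $n^{-1/4+\delta/2}$ with $\delta>1/6$, which is slower than $n^{-1/6}$. They attribute this loss to the bias of absolute preaveraged returns, but give no lower bound.

Later work suggests that the loss can be avoided. Reiß [15] found efficiency bounds for $\int\sigma_s^p\,ds$ at the rate $n^{-1/4}$ when $\sigma$ is deterministic, smooth and bounded away from zero. Chen [6], extending Jacod and Rosenbaum [12], proved a central limit theorem at this rate for smooth functionals of a stochastic volatility. That theorem concerns a fixed model with a regular drift and a volatility locally bounded away from zero. We know of no earlier lower bound beyond $n^{-1/4}$ in the setting of [17].

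We show that a polynomial loss is unavoidable if the guarantee is to hold uniformly over models with bounded coefficients, the formulation used by Jacod and Reiß [11] for jumps. Table 1 gives the rates. They depend on the drift, which is usually negligible for volatility inference.

*Table 1. Uniform rates when no positive lower bound on $\sigma$ is imposed*

| Problem | Bounded drift (minimax rate) | No drift (upper bound) |
|---|---|---|
| Estimating $\int\sigma_s^2\,ds$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Estimating $\int\sigma_s\,ds$ | $n^{-2/11}$ up to logarithms | $n^{-1/4}\log n$ |
| Testing constancy through $\int_0^t\sigma_s\,ds$ | $n^{-4/21}$ | $n^{-1/4}\log n$ |

An example explains the exponents. Let $\sigma$ be of size $h$, so that it can change completely within a block of length $h$. A bounded mean reverting drift can then hold the price at a distance of order $h^2$ from a fixed level and make it forget its past in time $h^2$. Each such stretch has a signal-to-noise ratio of order $nh^6$, and the sign of the signal is random. A block contains $1/h$ stretches, so its $\chi^2$-distance from pure noise is about $n^2h^{11}$. This equals one for $h=n^{-2/11}$. If $\sigma^2$ is perturbed by random signs, the leading term cancels. All blocks together then contribute $(n^2h^{11})^2/h$, which equals one for $h=n^{-4/21}$.

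Our proofs combine this construction with moment matching (Lepski *et al.* [13], Cai and Low [5]) and with random sign alternatives (Ingster and Suslina [9]). Detection rates in distances based on $\sigma^2$ were studied by Bull [4] and, without noise or drift, by Brutsche and Riepl [3]. Steck [16] describes an effect of the drift on rank tests.

Sections 2 and 3 introduce the problem and the model classes. Section 4 treats estimation of the processes underlying the model checks, and Section 5 treats testing for homoscedasticity. The proofs are in the Appendix.

## 2. Linear hypotheses for the volatility

As in [17], let
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad \sigma_t=\sigma_0+\int_0^ta'_s\,ds+\int_0^t\sigma'_s\,dW_s+\int_0^tv'_s\,dV_s,\tag{2.1}$$
where $(W,V)$ is a standard planar Brownian motion for a filtration $(\mathcal F_t)$ and the coefficients are progressively measurable. We observe
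$$Z_i=X_{i/n}+U_i,\qquad i=0,\dots,n.\tag{2.2}$$
Put $R_t(p)=\int_0^t\sigma_s^p\,ds$ and $R_t=R_t(1)$.

For a known vector $\bar\sigma(t,x)$ of basis functions, set $H_t=\bar\sigma(t,X_t)$ and $Q=\int_0^1H_sH_s^T\,ds$. If $Q$ is invertible, then $\sigma=\bar\theta^TH$ holds for some $\bar\theta$ exactly when the process
$$M_t=R_t-\Big(\int_0^tH_s\,ds\Big)^TQ^{-1}\int_0^1H_s\,dR_s\tag{2.3}$$
vanishes. This process was introduced in [7] and is the one estimated in Theorem 2 of [17]. For the hypothesis of constant volatility it becomes
$$M^0_t=R_t-tR_1 .$$

## 3. Assumptions and definitions

Let $\mathcal P$ be the class of all models (2.1)–(2.2) with
$$0\le\sigma\le1,\qquad |a|,|a'|,|\sigma'|,|v'|\le1,$$
in which the $U_i$ are i.i.d., centred, independent of $\mathcal F_1$ and of unknown variance $\omega^2\le1$. Any other common bound reduces to this one by rescaling the data. We also use two subclasses.

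- In $\mathcal P_0$, the drift $a$ is zero.
- In $\mathcal P_+$, the noise is $\mathcal N(0,\omega^2)$ for a fixed known $\omega\in(0,1]$, the drift is continuous, and $\sigma$ is strictly positive with continuously differentiable paths.

The minimax lower bounds are proved on $\mathcal P_+$. Conditioning the Gaussian errors on $|U_i|\le\omega\log n$ changes the law of the data by $o(1)$ in total variation. These bounds therefore also hold over models with compactly supported noise densities, as assumed in [17].

Our statistics use preaveraging (Podolskij and Vetter [14], Jacod *et al.* [10]) on four interlaced subsamples. For a multiple $l$ of $8$ and an integer $d\ge1$, put
$$\Delta=l/n,\qquad h=d\Delta,\qquad J=\lfloor1/h\rfloor .$$
Window $k$ is the interval $((k-1)\Delta,k\Delta]$, and block $j\le J$ is $I_j=[(j-1)h,jh]$. We write $k\in j$ if window $k$ lies in $I_j$. For $r=1,\dots,4$, define
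$$z_k^r=\sqrt{\frac3\Delta}\;\frac8l\sum_{i=0}^{l/8-1}\big(Z_{(k-1)l+l/2+4i+r}-Z_{(k-1)l+4i+r}\big),$$
where $r$ is an index, and set
$$\hat q_j=\frac1d\sum_{k\in j}z_k^1z_k^2,\qquad \hat q'_j=\frac1d\sum_{k\in j}z_k^3z_k^4.\tag{3.1}$$

Let $g_k$ be the symmetric tent function of height one on window $k$, so that $\int g_k(s)^2ds=\Delta/3$. Counting the increments which cover a given time gives
$$z_k^r=\sqrt{3/\Delta}\int g_{k,r}\,dX+u_k^r,\qquad |g_{k,r}-g_k|\le8/l,\tag{3.2}$$
for a deterministic step function $g_{k,r}$ on the same window. The noise terms $u_k^r$ are independent and centred. Their variance is $48\omega^2\tau$, where $\tau=1/(n\Delta^2)$.

## 4. Estimation in the presence of a drift

The best window length depends on the level of the volatility, so we treat each dyadic level separately. Fix a smooth $\varphi_0:\mathbb R\to[0,1]$ which equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Then
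$$\varphi(y)=|y|^{p/2}\{\varphi_0(y)-\varphi_0(4y)\}$$
is smooth and supported in $[1/4,2]$.

For $\lambda\in\{1,1/2,1/4,\dots\}$, take $\beta=1$ when working on $\mathcal P$ and $\beta=\lambda$ when working on $\mathcal P_0$. Set
$$\delta_\lambda=n^{-1/4}\beta^{3/8}\lambda^{-11/8},\qquad l=8\lceil n\lambda^2\delta_\lambda^2/\beta\rceil,\qquad d=\lceil\beta/(\lambda\delta_\lambda)\rceil.\tag{4.1}$$
With the corresponding block length $h_\lambda$ and statistics $\hat q_{j,\lambda}$, define
$$\hat R_t(p)=\sum_{\lambda:\ \delta_\lambda\le1}\lambda^p\,h_\lambda\sum_{j\le t/h_\lambda}\varphi(\hat q_{j,\lambda}/\lambda^2).$$
Below, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$, and $K$ denotes constants which depend neither on $n$ nor on the model.

**Theorem 1.** *Let $0<p\le2$.*

*(a) With $\beta=1$, for all large $n$,*
$$\sup_{\mathcal P}E\|\hat R(p)-R(p)\|_\infty\le K\begin{cases}n^{-2p/11},&p<11/8,\\ n^{-1/4}\log n,&p=11/8,\\ n^{-1/4},&p>11/8.\end{cases}$$

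*(b) If $p<11/8$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde R_n}\ \sup_{\mathcal P_+}P\Big(|\tilde R_n-R_1(p)|\ge c\,n^{-2p/11}(\log n)^{-10p/11}\Big)\ge\frac12,$$
*where the infimum is over all estimators. For $p=1$, the same holds with $M^0_{1/2}$ in place of $R_1$.*

*(c) With $\beta=\lambda$, for all large $n$, the risk $\sup_{\mathcal P_0}E\|\hat R(p)-R(p)\|_\infty$ is at most $Kn^{-1/4}\log n$ if $p=1$, and at most $Kn^{-1/4}$ if $p>1$.*

The submodel with constant positive volatility, no drift and Gaussian noise is locally asymptotically normal at the rate $n^{-1/4}$ [8]. Hence no faster rate is possible for any $p$, and the minimax exponent on $\mathcal P$ is $\min(2p/11,1/4)$. The two hypotheses of [17] correspond to $p=2$ and $p=1$, and lie on opposite sides of the threshold $11/8$. We do not determine the exact logarithmic factor for $p\le11/8$.

The upper bound extends to general linear hypotheses. Let $\hat X_s$ be the mean of the $\lceil\sqrt n\rceil$ observations nearest to time $s$, and put $\hat H_s=\bar\sigma(s,\hat X_s)$. Define $\hat M$ by substituting $\hat H$ and $\hat R=\hat R(1)$, with $\beta=1$, throughout (2.3). A generalised inverse is used if necessary.

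**Corollary 1.** *Suppose that $\bar\sigma$ is bounded and twice continuously differentiable with bounded derivatives, and fix $c>0$. On the event that the smallest eigenvalue of $Q$ is at least $c$, we have $\|\hat M-M\|_\infty=O_p(n^{-2/11})$ uniformly over $\mathcal P$.*

The exponents below $1/6$ in [17] can thus be raised to $2/11$ uniformly over $\mathcal P$. By Theorem 1(b), they cannot be raised further, already for the hypothesis of constant volatility.

The least favourable models in Theorem 1(b) depend on $n$. The next result shows that one model suffices if $\sigma$ may vanish at a single time.

**Theorem 2.** *There are a model in $\mathcal P$ and a constant $c>0$ with the following properties. The noise is Gaussian, the drift is continuous, and $\sigma$ is continuously differentiable on $[0,1]$ and positive on $[0,1)$. Every sequence of estimators, even one using knowledge of the model, satisfies*
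$$\liminf_{n\to\infty}P\big(|\tilde R_n-R_1|\ge c\,n^{-2/11}(\log n)^{-3}\big)\ge\tfrac12 .$$

## 5. Testing for homoscedasticity

Detecting that $M^0\ne0$ is easier than estimating $M^0$, but it is still impossible at the rate $n^{-1/4}$. Put
$$\epsilon=n^{-4/21},\qquad l=8\lceil n\epsilon^2\rceil,\qquad d=\lceil1/\epsilon\rceil,$$
and let $\hat q,\hat q'\in\mathbb R^J$ be given by (3.1). For $y\in\mathbb R^J$, let $\bar y$ be the mean of its entries and $y^c_j=y_j-\bar y$. Write
$$\langle y,y'\rangle=\frac1J\sum_jy_jy'_j,\qquad\|y\|^2=\langle y,y\rangle,\qquad \mathrm{KS}(y)=\max_{m\le J}\Big|\frac1J\sum_{j\le m}y^c_j\Big|.$$
Our statistic adds a quadratic term to a Kolmogorov–Smirnov term:
$$T_n=\frac{\mathrm{KS}(\hat q)}{\epsilon\hat\vartheta}+\frac{|\langle\hat q^{\,c},\hat q'^{\,c}\rangle|}{\epsilon\hat\vartheta^3},\qquad\hat\vartheta^2=\epsilon^2+\max(\bar{\hat q},0).$$

**Theorem 3.** *Let $\alpha\in(0,1)$.*

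*(a) There are finite constants $c_\alpha$ and $C_\alpha$ such that*
$$\limsup_{n\to\infty}\sup_{\mathcal P}P(T_n>c_\alpha,\ \sigma\text{ is constant})\le\alpha,$$
$$\limsup_{n\to\infty}\sup_{\mathcal P}P\big(T_n\le c_\alpha,\ \|M^0\|_\infty\ge C_\alpha n^{-4/21}\big)\le\alpha.$$

*(b) There is $c>0$ such that, for all large $n$, the class $\mathcal P_+$ contains a model with constant volatility and a model with $\|M^0\|_\infty\ge cn^{-4/21}$ a.s., for which the two error probabilities of any test sum to at least $1-\alpha$.*

The separation rate is therefore $n^{-4/21}$, with no logarithmic gap. The theorem concerns rates only, and we do not derive a limit law for $T_n$.

## Appendix: Proofs

Throughout, $n$ is large, and the symbols $O_p$ and $o_p$ are uniform over $\mathcal P$. We enlarge $\mathcal F_t$ by the $U_i$ with $i/n\le t$, which preserves (2.1). We write $E_j$ for the conditional expectation at time $(j-1)h$ in this filtration, and $S_j=\sigma_{(j-1)h}$. Conditioning on $\mathcal F_1$ always refers to the original σ-field.

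### A.1. Oscillations of a nonnegative volatility

Let $O_j$ and $O_j(\lambda)$ be the oscillations of $\sigma$ and of $\sigma\wedge\lambda$ on $I_j$. Distinguishing whether $\sigma$ exceeds $\lambda$ on $I_j$, we find
$$O_j\wedge b\le O_j(\lambda)\qquad\text{if }\min_{I_j}\sigma\le b\text{ and }\lambda\ge2b.\tag{A.1}$$
Put $\mathbb D=\{4,2,1,1/2,\dots\}$ and
$$\Gamma=\sup_{\lambda\in\mathbb D}\frac1\lambda\sum_{j\le J}O_j(\lambda)^2 .$$
The following lemma is a discrete relative of the bound of Barlow and Yor [1] on the maximal local time.

**Lemma 1.** *We have $E\Gamma\le K$ uniformly over $\mathcal P$ and $0<h\le1$.*

*Proof.* The process $Y=(\lambda-\sigma)^+$ takes values in $[0,\lambda]$ and has oscillation $O_j(\lambda)$ on $I_j$. Tanaka's formula gives $Y=Y_0+N+C+A$. Here $N$ is a continuous square integrable martingale, $C$ is $1$-Lipschitz, and $A$ is continuous, nondecreasing and grows only when $Y=0$.

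For $s<t$, the decrease $Y_s-Y_t$ is at most that of $N+C$. The increase $Y_t-Y_s$ is at most the increment of $N+C$ over $[s',t]$, where $s'$ is the last zero of $Y$ in $[s,t]$, or $s'=s$ if there is none. Hence
$$O_j(\lambda)\le\operatorname{osc}_{I_j}N+h\wedge\lambda.$$

Let $d_j=Y_{jh}^2-Y_{(j-1)h}^2$. Itô's formula and $Y\,dA=0$ give $E_j\int_{I_j}d\langle N\rangle\le E_jd_j+2\lambda h$. By Doob's inequality, $\zeta_j=O_j(\lambda)^2-32d_j$ then satisfies $E_j\zeta_j\le66\lambda h$. Also $|\zeta_j|\le65\lambda O_j(\lambda)$. With $\Xi_\lambda=\sum_j(\zeta_j-E_j\zeta_j)$, telescoping yields
$$\sum_jO_j(\lambda)^2\le32\lambda^2+66\lambda+\Xi_\lambda .$$
The left side therefore has expectation at most $K\lambda$, and consequently $E\Xi_\lambda^2\le K\lambda^3$. It follows that
$$E\Gamma\le K+\sum_{\lambda\in\mathbb D}E|\Xi_\lambda|/\lambda\le K+K\sum_{\lambda\in\mathbb D}\lambda^{1/2}\le K.\qquad\square$$

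### A.2. Proof of Theorem 1(a), (c) and Corollary 1

Fix $\lambda$ with $\delta=\delta_\lambda\le1$. From (4.1) we have $\Delta\asymp\lambda^2\delta^2/\beta$, $h\asymp\lambda\delta$ and $\delta^8=\beta^3/(n^2\lambda^{11})$. Thus
$$\frac1l\le n^{-1/2}\le\delta,\qquad\frac1d\le\delta,\qquad\frac{\tau^2}d=\frac1{n^2\Delta^3h}\le K\lambda^4\delta.\tag{A.2}$$
Set $f(y)=\varphi(y/\lambda^2)$. We will show that
$$E\sup_t\Big|h\sum_{j\le t/h}f(\hat q_j)-\int_0^tf(\sigma_s^2)\,ds\Big|\le K\delta.\tag{A.3}$$

For a given block, write
$$S=S_j,\qquad b=S+\lambda,\qquad \eta_j=\delta+b^{-2}E_j(O_j\wedge b)^2.$$
Apply (A.1) with the $\lambda'\in\mathbb D$ that lies in $[2b,4b)$. By Lemma 1,
$$hE\sum_j\eta_j\le\delta+16h\sum_{\lambda'\in\mathbb D,\ \lambda'\ge2\lambda}\frac{E\Gamma}{\lambda'}\le K\delta.\tag{A.4}$$

On $I_j$, let $\tilde\sigma$ be $\sigma$ stopped when $|\sigma-S|$ first reaches $b$. Let $\tilde q$ be $\hat q_j$ computed with $\tilde\sigma$ in place of $\sigma$, keeping $a$, $W$ and the noise. Stopping within the block has conditional probability at most $\eta_j$. We claim that both $y=\tilde\sigma_s^2$, for $s\in I_j$, and $y=\tilde q$ satisfy
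$$|E_jy-S^2|\le Kb^2\eta_j,\qquad E_j(y-S^2)^2\le Kb^4\eta_j.\tag{A.5}$$
For $\tilde\sigma_s^2$, this follows from $|\tilde\sigma_s-S|\le O_j\wedge b$ and $|E_j\tilde\sigma_s-S|\le h\le Kb\delta$.

For $\tilde q$, use (3.2) to write the preaverages as
$$\tilde x_k+e_k^r+u_k^r,\qquad \tilde x_k=\sqrt{3/\Delta}\int g_k\tilde\sigma\,dW.$$
The conditional $L^4$ norm of $\tilde x_k$ is at most $Kb$. That of $e_k^r$ is at most $K(b/l+\sqrt\Delta)$ on $\mathcal P$ and $Kb/l$ on $\mathcal P_0$, and so at most $Kb\delta$ in both cases. Now $\tilde q$ is the sum of four parts.

1. The term $(3/h)\sum_{k\in j}\int g_k^2\tilde\sigma^2ds$ averages $\tilde\sigma_s^2$ against a deterministic probability density, so it satisfies (A.5).
2. Its difference from $d^{-1}\sum_{k\in j}\tilde x_k^2$ is an average of martingale differences, with conditional second moment at most $Kb^4/d$.
3. The terms containing some $e_k^r$ but no noise have conditional $L^2$ norm at most $Kb^2\delta$.
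4. The terms containing noise are conditionally centred, with conditional second moment at most $K(b^2\tau+\tau^2)/d\le K(b^4+\tau^2)/d$.

Together with (A.2), this proves (A.5).

Next, $|f'(S^2)|\le K/b^2$, and for every real $y$,
$$|f(y)-f(S^2)|\le K\frac{|y-S^2|}{b^2},\qquad|f(y)-f(S^2)-f'(S^2)(y-S^2)|\le K\frac{(y-S^2)^2}{b^4}.$$
If $S\le2\lambda$, these are Taylor bounds. If $S>2\lambda$, then $f(S^2)=f'(S^2)=0$, and $f(y)\ne0$ forces $|y-S^2|\ge2b^2/9$.

Since $f$ is bounded, undoing the stopping costs at most $K\eta_j$. Hence $\zeta_j=f(\hat q_j)-h^{-1}\int_{I_j}f(\sigma_s^2)\,ds$ satisfies
$$|E_j\zeta_j|+E_j\zeta_j^2\le K\eta_j.$$
By (A.4) and Doob's inequality, $E\max_m|h\sum_{j\le m}\zeta_j|\le K(\delta+\sqrt{h\delta})$. An incomplete block contributes at most $Kh$. As $h\le K\delta$, we obtain (A.3).

Let $\lambda_0$ be the smallest level used. For $0\le y\le1$,
$$\sum_{\lambda_0\le\lambda\le1}\lambda^p\varphi(y/\lambda^2)=y^{p/2}\{1-\varphi_0(4y/\lambda_0^2)\},$$
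which differs from $y^{p/2}$ by at most $\lambda_0^p$. The risk is therefore at most $\lambda_0^p+K\sum_\lambda\lambda^p\delta_\lambda$. In case (a), $\lambda_0\asymp n^{-2/11}$ and $\lambda^p\delta_\lambda=n^{-1/4}\lambda^{p-11/8}$. In case (c), $\lambda_0\asymp n^{-1/4}$ and $\lambda^p\delta_\lambda=n^{-1/4}\lambda^{p-1}$. Summing the geometric series proves both assertions. $\square$

*Proof of Corollary 1.* We have $E|\hat X_s-X_s|\le Kn^{-1/4}$, and hence $E|\hat H_s-H_s|\le Kn^{-1/4}$. This controls the errors in $\int_0^tH_s\,ds$, in $Q$ and, on the stated event, in $Q^{-1}$.

The jumps of $\hat R$ occur at deterministic times and are dominated by constants with bounded sum. Thus $E|\int(\hat H-H)\,d\hat R|\le Kn^{-1/4}$. Finally, $A=\hat R-R$ is adapted and of finite variation, and $H$ is a bounded Itô process with bounded coefficients. Integration by parts and the Burkholder–Davis–Gundy inequality give
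$$E\Big|\int_0^1H\,dA\Big|=E\Big|H_1A_1-\int_0^1A_{s-}\,dH_s\Big|\le KE\|A\|_\infty\le Kn^{-2/11}.\qquad\square$$

### A.3. Proof of Theorem 3(a)

Here $\Delta\asymp\epsilon^2$, $h\asymp1/d\asymp1/J\asymp\epsilon$, $1/l\asymp\epsilon^{13/4}$ and $\tau\asymp\epsilon^{5/4}$. Define the noise-free quantities
$$x_k=\sqrt{3/\Delta}\int g_k\,dX,\qquad q_j=\frac1d\sum_{k\in j}x_k^2,\qquad\theta=\sqrt{\bar q},\qquad\vartheta=\sqrt{\theta^2+\epsilon^2},$$
$$D=\|q^c\|^2,\qquad T^*=\frac{\mathrm{KS}(q)}{\epsilon\vartheta}+\frac D{\epsilon\vartheta^3}.$$
Note that $\mathrm{KS}$ is a seminorm with $\mathrm{KS}(y)\le\|y\|$.

*Step 1: removing the noise.* Write $\hat q=q+\nu+w$ and $\hat q'=q+\nu'+w'$, where
$$\nu_j=\frac1d\sum_{k\in j}\{x_k(u_k^1+u_k^2)+u_k^1u_k^2\}$$
and $\nu'$ is built in the same way from the other two subsamples. By (3.2), $\|w\|+\|w'\|=O_p(\epsilon^{13/4})$. Given $\mathcal F_1$, all $\nu_j$ and $\nu'_j$ are independent and centred, with variances
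$$v_j\le K(\epsilon^{9/4}q_j+\epsilon^{7/2}).$$

Put $F=D+\epsilon\vartheta^3$. Each of $\epsilon^4$, $\epsilon^2\vartheta^2$ and $\epsilon^2\sqrt D$ is at most $F$. Using $\max_jq_j\le\theta^2+\sqrt{JD}$ and $\|q\|\le\theta^2+\sqrt D$, we get
$$\bar v\le K\epsilon^{3/2}\vartheta^2,\qquad\frac{\max_jv_j}J\le K\epsilon^{1/2}F,\qquad\frac{\|v\|}{\sqrt J}\le K(\epsilon^4+\epsilon^{3/4}F).$$
Kolmogorov's inequality now gives $\mathrm{KS}(\nu)+|\bar\nu|=O_p(\epsilon^{5/4}\vartheta)$. Hence
$$\mathrm{KS}(\hat q)=\mathrm{KS}(q)+o_p(\epsilon\vartheta),\qquad\hat\vartheta/\vartheta=1+o_p(1).$$

The conditional variances of $\langle q^c,\nu+\nu'\rangle$ and $\langle\nu^c,\nu'\rangle$ are at most $2D\max_jv_j/J$ and $\|v\|^2/J$, respectively. The terms of $\langle\hat q^{\,c},\hat q'^{\,c}\rangle$ which involve $w$ or $w'$ are
$$O_p\big(\epsilon^{13/4}(\sqrt D+\epsilon^{3/4}\vartheta)\big)=o_p(F).$$
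Thus $\langle\hat q^{\,c},\hat q'^{\,c}\rangle=D+o_p(F)+O_p(\epsilon^4)$, and
$$T_n=(1+o_p(1))\,T^*+O_p(1).\tag{A.6}$$

*Step 2: freezing the volatility on windows.* Let $s_k=\sigma_{(k-1)\Delta}$ and $\xi_k=\sqrt{3/\Delta}\int g_k\,dW$. The $\xi_k$ are independent standard normal variables, and $E(x_k-s_k\xi_k)^4\le K\epsilon^4$. With sums over $k\in j$, define nonnegative $\chi_j,\pi_j,\rho_j$ by
$$\chi_j^2=\frac1d\sum\xi_k^2,\qquad\pi_j=\frac{\sum s_k\xi_k^2}{\sum\xi_k^2},\qquad\rho_j^2=\frac{\sum s_k^2\xi_k^2}{\sum\xi_k^2}.$$
The triangle inequality in $\mathbb R^d$ gives
$$\sqrt{q_j}=\chi_j\rho_j+e_j,\qquad Ee_j^4\le K\epsilon^4.\tag{A.7}$$
Since $E(\chi_j^2-1)^4\le K/d^2$, all $\chi_j$ lie in $[1/2,2]$ with probability $1-O(\epsilon)$. The pathwise bounds below are understood on this event.

*Step 3: the null hypothesis.* On the event that $\sigma$ is constant, $\rho_j=\sigma_0$. Then (A.7) gives $\sigma_0\le2(\theta+\|e\|)=O_p(\vartheta)$ and
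$$q_j=\sigma_0^2+\sigma_0^2(\chi_j^2-1)+f_j,\qquad\|f\|=O_p(\epsilon\vartheta).$$
Both $\mathrm{KS}(\chi^2-1)$ and $\|\chi^2-1\|^2$ are $O_p(\epsilon)$. As $\sigma_0\le1$, we obtain $\mathrm{KS}(q)=O_p(\epsilon\vartheta)$ and $D=O_p(\epsilon\vartheta^3)$. By (A.6), $T_n=O_p(1)$ on this event, which provides $c_\alpha$.

*Step 4: the alternative.* By (A.6), the constant $C_\alpha$ exists once we show that
$$\|M^0\|_\infty\le K\epsilon T^*+O_p(\epsilon).\tag{A.8}$$
Put $G_j=\rho_j-\pi_j\ge0$ and $\kappa_j=\chi_j-\chi_j^2$. Then
$$\chi_j\rho_j-G_j=\chi_j^2\pi_j+S_j\kappa_j+(\pi_j-S_j)\kappa_j+(\chi_j-1)G_j .$$
Multiply by $h$ and sum over $j\le t/h$. The following bounds are uniform in $t$.

- The first term gives $\Delta\sum s_k\xi_k^2=R_t+O_p(\sqrt\Delta+h)$.
- The second gives $O_p(1/d+\sqrt{h/d})$, because $|E_j\kappa_j|=\frac12E(\chi_j-1)^2\le1/d$ and $E_j\kappa_j^2\le2/d$.
- The last two give $O_p(\sqrt{h/d})$, because each is bounded by $O_j|\chi_j^2-1|$ and $EO_j^2\le Kh$.

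Therefore
$$\sup_t\Big|h\sum_{j\le t/h}(\sqrt{q_j}-G_j)-R_t\Big|=O_p(\epsilon).\tag{A.9}$$
If $\theta\le\epsilon$, this yields $\|M^0\|_\infty\le R_1\le\theta+O_p(\epsilon)$, as required. Suppose now that $\theta>\epsilon$, so that $\vartheta\le\sqrt2\,\theta$.

Call $j$ regular if $\theta/2\le\sqrt{q_j}\le2\theta$ and $|e_j|\le\theta/4$. In that case $\theta/8\le\rho_j\le9\theta/2$. Since $\rho_j^2-\pi_j^2\le O_j^2$, inequality (A.1) gives
$$G_j\le(O_j\wedge\rho_j)^2/\rho_j\le4O_j(\lambda)^2/\lambda$$
for the $\lambda\in\mathbb D$ in $[2\rho_j,4\rho_j)$. At most seven values of $\lambda$ occur, so the sum of $G_j$ over regular blocks is at most $28\Gamma$.

For any other $j$, we have $\sqrt{q_j}\le(q_j^c)^2/\theta^3$ if $\sqrt{q_j}\notin[\theta/2,2\theta]$, and $\sqrt{q_j}\le8|e_j|$ otherwise. Moreover, $G_j\le\rho_j\le2(\sqrt{q_j}+|e_j|)$. Lemma 1 now yields
$$h\sum_jG_j\le28h\Gamma+2D/\theta^3+18\|e\|=2D/\theta^3+O_p(\epsilon).$$

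Finally, $|\sqrt{q_j}-\theta-q_j^c/(2\theta)|\le(q_j^c)^2/(2\theta^3)$ and $h\theta=O_p(\epsilon)$. Inserting these bounds in (A.9) gives
$$\|M^0\|_\infty\le2\sup_t|R_t-t\theta|\le \mathrm{KS}(q)/\theta+5D/\theta^3+O_p(\epsilon).$$
This proves (A.8). $\square$

### A.4. A drift which hides the volatility

From now on the noise is $\mathcal N(0,\omega^2)$, and constants may depend on $\omega$. Let $B$ solve
$$dB_t=-\tanh(B_t)\,dt+d\tilde W_t,\qquad B_0=0.$$
Put $t_0=0$, and let $t_k$ be the first zero of $B$ in $[t_{k-1}+1,\infty)$. We call the path on $(t_{k-1},t_k]$ the $k$th cycle. Its length is $\ell_k\ge1$, and its maximal absolute value is $b_k$.

For $x\ge0$, the function $f(x)=(1+\sinh x)^{1/2}\ge1$ satisfies
$$\tfrac12f''-\tanh(x)f'=-\frac{\sinh x}{4f}-\frac{\cosh^2x}{8f^3}\le-\frac f{16}.$$
The time $T$ needed to reach zero from $x$ therefore obeys $Ee^{T/16}\le f(|x|)$. Since $|B_t|\le t+|\tilde W_t|$, both $\ell_k$ and $b_k$ have moments of all orders.

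The cycles are i.i.d. and symmetric. We may thus realise $B$ by multiplying the cycles of a copy $B^\circ$ by independent random signs. Let $\mathcal G$ be the σ-field generated by $B^\circ$.

Take an integer $J$ with $16<J\le\sqrt n$. Put $h=1/J$ and $Y_t=hB_{t/h^2}$, so that
$$dY_t=-h^{-1}\tanh(Y_t/h)\,dt+dW_t$$
for a Brownian motion $W$. Let $(\psi_u)$ be a family of smooth functions $[0,1]\to[0,2]$ with uniformly bounded first derivatives, all equal to the same constant outside $(1/4,3/4)$. Let $u_1,\dots,u_J$ be independent, $\mathcal F_0$-measurable and independent of $B^\circ$ and the signs. Set $X_0=0$ and, for $t\in I_j$,
$$\sigma_t=\gamma h\,\psi_{u_j}(t/h-j+1),\qquad a_t=\dot\sigma_t\max(-1,\min(Y_t,1))-\frac{\sigma_t}h\tanh(Y_t/h).\tag{A.10}$$
The processes $\sigma$, $\dot\sigma$ and $a$ are continuous and bounded by $K\gamma$. The model therefore lies in $\mathcal P$ for small $\gamma\in(0,1]$. On the event $\|Y\|_\infty\le1$, the product rule gives $X=\sigma Y$.

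Let $K_0=1+E\ell_1^2b_1^4$, and let $\Omega_J\in\mathcal G$ be the event that
$$\max_{k\le J^2}(\ell_k\vee b_k)\le\sqrt J\qquad\text{and}\qquad\max_{0\le i\le J^2}\sum_{k=i+1}^{i+J}\ell_k^2b_k^4\le K_0J.$$
The Markov and Rosenthal inequalities with sixth moments give $P(\Omega_J^c)\le K/J$. The first $J^2$ cycles of $Y$ cover $(0,1]$. On $\Omega_J$, each of them lasts at most $h^{3/2}<h/4$, and $\|Y\|_\infty\le1$.

To bound the total variation distance between the data laws under two distributions of $(u_j)$, it suffices to bound it conditionally on $\mathcal G$, on $\Omega_J$, and to add $K/J$. Given $\mathcal G$ and $(u_j)$, observations from different cycles are independent. A cycle not contained in a block avoids the middle halves of all blocks, so its observations carry no information on $(u_j)$. The conditional experiment is therefore a product over the blocks.

Fix a block, and let $k$ run over the at most $J$ cycles contained in it. Write $i\in k$ if the time $i/n$ lies in cycle $k$, and let $\psi_u(i)$ be the value of the profile at that time. Put
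$$y_i=\frac{\gamma h^2}\omega B^\circ_{i/(nh^2)},\qquad \mathbf y_k(u)=(\psi_u(i)y_i)_{i\in k},\qquad \mathbf z_k=(Z_i/\omega)_{i\in k},\qquad w_k=\sum_{i\in k}y_i^2 .$$
With respect to the pure noise law $P_*$, these observations have density
$$L_u=\prod_k\cosh(\mathbf y_k(u)\cdot\mathbf z_k)\,e^{-|\mathbf y_k(u)|^2/2}.$$
A Gaussian integral gives
$$E_*L_uL_{u'}=\prod_k\cosh\big(\mathbf y_k(u)\cdot\mathbf y_k(u')\big).\tag{A.11}$$
Cycle $k$ contains at most $nh^2\ell_k+1\le2nh^2\ell_k$ observations. Hence $w_k\le2\gamma^2\omega^{-2}nh^6\ell_kb_k^2$, and on $\Omega_J$,
$$\sum_kw_k^2\le\Sigma:=4K_0\gamma^4\omega^{-4}n^2h^{11}.\tag{A.12}$$

### A.5. Proofs of the lower bounds

*Proof of Theorem 1(b).* By Bernstein [2], for $0<p<2$ the uniform distance on $[-1,1]$ from $|x|^p$ to the polynomials of degree at most $2m$ is at least $c_pm^{-p}$, with $c_p>0$. Substituting $u=x^2$ gives the same bound for $u^{p/2}$ on $[0,1]$ and degree $m$. The Hahn–Banach and Riesz theorems then provide, as in [5, 13], probability measures $\mu_0,\mu_1$ on $[0,1]$ with equal moments up to order $m$ and
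$$\int u^{p/2}\,d(\mu_1-\mu_0)\ge2c_pm^{-p}.$$

Choose
$$m=\lceil\log_2n\rceil,\qquad J=2\lceil(4^m/m)^{1/11}\rceil,\qquad\psi_u=\sqrt u\,\psi,$$
where $\psi\not\equiv0$ is smooth, supported in $(1/4,3/4)$ and satisfies $0\le\psi\le1$. Then $\Sigma\le m/e$ for small $\gamma$. Let $J'$ be an integer with $J/(4m^2)\le J'\le J/2$. In model $\iota\in\{0,1\}$, draw $u_j$ from $\mu_\iota$ for $j\le J'$, and put $u_j=0$ otherwise.

The Taylor coefficients of $\cosh x$ are bounded by those of $e^{x^2/2}$. By (A.11) and (A.12),
$$E_*L_uL_{u'}=\sum_{r\ge0}A_r(uu')^r,\qquad 0\le A_r\le(\Sigma/2)^r/r!.$$
In particular, $A_r\le2^{-r}$ for $r>m$. Hence
$$E_*\Big(\int L_u\,d(\mu_1-\mu_0)\Big)^2=\sum_{r>m}A_r\Big(\int u^r\,d(\mu_1-\mu_0)\Big)^2\le2^{-m}.$$
The total variation distance between the two data laws is thus at most $J2^{-m/2}+K/J$, which tends to zero.

On the other hand,
$$R_1(p)=(\gamma h)^p\Big(\int\psi^p\Big)\,h\sum_{j\le J'}u_j^{p/2}.$$
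Its two means differ by at least
$$\rho_n=2c_p\Big(\int\psi^p\Big)\,hJ'\,(\gamma h/m)^p,\tag{A.13}$$
while its standard deviations are at most $K\rho_nm^p/\sqrt{J'}=o(\rho_n)$. Outside an event of probability $o(1)$, an estimate with error below $\rho_n/4$ identifies $\iota$. The two probabilities of an error of at least $\rho_n/4$ therefore sum to at least $1-o(1)$.

To make the volatility positive, add to it a smooth deterministic function $\eta$ with $0<\eta\le2^{-m}$, and leave $a$ unchanged. This adds $\int\eta\,dW$ to $X$. A shift by a vector $\mathbf v$ changes the Gaussian noise law by at most $|\mathbf v|/\omega$ in total variation, so each data law changes by at most $K\sqrt n\,2^{-m}\to0$. The target changes by at most $Kn^{-\min(p,1)}=o(\rho_n)$.

Now take $\eta$ constant and $J'=J/2$. Both models lie in $\mathcal P_+$, and $\rho_n\asymp n^{-2p/11}(\log n)^{-10p/11}$. For $p=1$ we also have $M^0_{1/2}=(R_1-\eta)/2$, which gives the last assertion. $\square$

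*Proof of Theorem 2.* The preceding construction depends on $n$ only through $m$. For every $m\ge m_0$, with $m_0$ large, start an independent copy of it at time $1-1/m$. Use $p=1$, replace $\gamma$ by $\gamma m^{-1/11}$, take $J'=\lfloor J/(m(m+1))\rfloor$, and select $\iota$ by a fair coin tossed at time zero. The volatility and the drift of this copy vanish outside $\mathcal I_m=[1-1/m,\,1-1/(m+1)]$.

Concatenate the Brownian increments of the copies on the intervals $\mathcal I_m$, using independent increments before time $1-1/m_0$. Sum the drifts, sum the volatilities, and add $\eta_t=\gamma e^{-1/(1-t)}$ to the volatility. On $\mathcal I_m$ we have $\eta\le2^{-m}$, and $\sigma$, $\dot\sigma$ and $a$ are bounded by $K\gamma m^{-1/11}$. They therefore extend continuously to $t=1$. For small $\gamma$, this defines one model with the stated path properties.

Given $n$, put $m=\lceil\log_2n\rceil$. Reveal the volatility and the increments of $X$ outside $\mathcal I_m$. These are independent of the $m$th copy, and their contributions can be subtracted from the data and from $R_1$. What remains is pure noise before $\mathcal I_m$, followed by the experiment of the preceding proof with a shifted time origin. The shift is harmless, since (A.12) uses only the spacing of the sampling times.

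Averaging over the coin, every estimator has an error of at least $\rho_n/4$ with probability at least $1/2-o(1)$. By (A.13),
$$\rho_n\asymp m^{-2}\,m^{-1/11}\,h/m\asymp n^{-2/11}(\log n)^{-3}.\qquad\square$$

*Proof of Theorem 3(b).* Take $J=2\lceil n^{4/21}\rceil$, so that $\Sigma\le K\gamma^4h^{1/2}$. Let $\psi\not\equiv0$ be smooth and supported in $(1/4,3/4)$, with $|\psi|\le1/2$ and $\psi(1-x)=-\psi(x)$. Put $\psi_u=(1+u\psi)^{1/2}$ for $u\in\{-1,0,1\}$.

Under the null hypothesis all $u_j$ are zero, so $\sigma\equiv\gamma h$. Under the alternative, $u_1,\dots,u_{J/2}$ are independent random signs and the others are zero. Both models lie in $\mathcal P_+$. By symmetry and strict concavity, $\int\psi_1=\int\psi_{-1}=1-c_\psi$ with $c_\psi>0$. Under the alternative, therefore,
$$|M^0_{1/2}|=c_\psi\gamma h/4.\tag{A.14}$$

On a perturbed block, let $\bar L=(L_1+L_{-1})/2$. Then $\bar L-L_0=\sum_uc_uL_u$ with $(c_{-1},c_0,c_1)=(\frac12,-1,\frac12)$. For any real numbers $x_k$,
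$$1+\tfrac12\sum x_k^2\le\prod\cosh x_k\le\exp\big(\tfrac12\sum x_k^2\big).$$
Together with (A.11), (A.12) and $\sum_uc_u=0$, this gives
$$E_*(\bar L-L_0)^2\le\frac12\sum_k\sum_{i,i'\in k}y_i^2y_{i'}^2\Big(\sum_uc_u\psi_u(i)\psi_u(i')\Big)^2+K\Sigma^2 .$$
Since $\sum_uc_u\psi_u^2=0$, the sum in parentheses equals
$$-\frac12\sum_uc_u\big(\psi_u(i)-\psi_u(i')\big)^2.$$
This is $O(h)$, because a cycle occupies at most a fraction $h^{1/2}$ of its block. Hence
$$E_*(\bar L-L_0)^2\le K(h^2\Sigma+\Sigma^2)\le K\gamma^4h.\tag{A.15}$$

From $\log\cosh x\ge x^2/2-x^4/12$ we get, under $P_*$,
$$\log L_0\ge\frac12\sum_kw_k(\xi_k^2-1)-\frac1{12}\sum_kw_k^2\xi_k^4,$$
with independent standard normal $\xi_k$. The fourth moment of the first sum and the second moment of the second are at most $K\Sigma^2$. Thus $P_*(L_0<1/2)\le K\Sigma^2$. Splitting according to this event and using (A.15), we obtain
$$E_*\big(\bar L^{1/2}-L_0^{1/2}\big)^2\le2E_*(\bar L-L_0)^2+\big\{E_*(\bar L-L_0)^2\,P_*(L_0<1/2)\big\}^{1/2}\le K\gamma^4h.$$

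Squared Hellinger distances are subadditive over the $J/2$ perturbed blocks. The total variation distance between the two data laws is therefore at most $K\gamma^2+K/J$. This is below $\alpha$ for small $\gamma$ and large $n$, and (A.14) completes the proof. $\square$
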